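# A Short Proof of the Delay and Convergence Guarantees for Adaptive Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSparse, due to Moradi Kalarde, Liang, Dong, Ahmed, and Cheng, selects gradient sparsification thresholds online. Its main guarantee is that sub-linear dynamic regret in communication delay is compatible with the $O(1/\sqrt T)$ convergence rate of uncompressed training. The existing proof builds a drift-plus-penalty inequality over all devices and many iterations. We give a shorter proof that follows a single device. After completing a square, the optimal value of the per-slot problem controls both the next queue length and the current delay. One bound on this value gives the constraint violation, and a truncation gives the regret in each slot separately. The resulting bounds improve on the original ones and hold against a larger class of benchmarks. We also prove the required convergence estimate in full.

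**Keywords:** Distributed Learning, Sparsification, Dynamic Regret, Error Feedback

## 1 Introduction

In distributed stochastic gradient descent (DSGD), a device can shorten its transmissions by withholding gradient entries below a threshold. Higher thresholds save time but perturb training, and the appropriate balance changes with the link quality. AdaSparse [4] lets each device set this balance online, using a virtual queue and a weight $V$ on delay.

The main theorem of [4], contained in its Propositions 1, 4, and 5 and Corollaries 1–3, concerns $T$ iterations with $V\propto T^\mu$. For bounded per-coordinate delays, the dynamic regret is $O(T^{(3-\mu)/2})$ and the time-averaged constraint violation is $O(T^{(\mu-1)/2})$. For $\mu\le2$, training converges at rate $O(1/\sqrt T)$. The proof defines per-device and global multi-slot drifts, bounds the one-slot drift, and assembles a global drift-plus-penalty inequality. It then applies that inequality twice, once for the queues and once for the regret.

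Our contributions are as follows:

- We remove the multi-slot drift analysis. Two scalar displays, (13) and (17), take its place.
- We show that in each slot, a device's regret against any threshold $\lambda$ is at most a fixed multiple of $\lambda^2$. Since the constraint is a budget on the sum of the squared thresholds, the total regret bound follows by addition, with no fourth-power remainder to estimate.
- We recover the theorem with its explicit bounds. For $M$ devices with bounded delays, the regret bound improves by a factor of at least $M^{3/2}$. The benchmark also needs to meet its budget only over the whole horizon.

## 2 Related Work

### 2.1 Virtual-Queue Analysis

Virtual queues and quadratic potentials come from Lyapunov optimization [6], and multi-slot drift arguments for adversarial networks appear in [2]. The only proof of the AdaSparse theorem that we know is the original one [4]. We keep two of its ideas: comparing with the zero threshold, and summing the queue recursion to bound the violation. Its authors apply the same drift analysis to receive scaling in [5]. There they compare with an offline optimum, at the cost of a term quadratic in the total budget. Our truncation avoids such a term.

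Completing the square is familiar from augmented Lagrangian methods [7]. Charging a benchmark's whole budget at the largest slope of a potential appears in the regret decomposition of [9], for a different algorithm and a fixed benchmark. Here we obtain such a charge in each slot, directly from the optimal per-slot value.

### 2.2 Error-Feedback Analysis

Error feedback is usually analyzed through perturbed iterates [3], as in [1, 10, 11]. Sahu et al. [8] treat fixed thresholds, and [4] imports their descent lemma. Our Proposition 1 follows this standard argument and is not new. We include it so that no part of the proof is left to a citation.

## 3 Preliminaries

### 3.1 Learning Model

There are $M$ devices with differentiable losses $f_m:\mathbb R^n\to\mathbb R$, and $f=\frac1M\sum_m f_m$. Sums over $m$ run from $1$ to $M$, and sums over $t$ from $0$ to $T-1$.

Training starts from a fixed model $\mathbf w_0$ and errors $\mathbf e_{m,0}=\mathbf 0$, with learning rate $\gamma>0$. In iteration $t$, device $m$ draws a fresh mini-batch and forms

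$$
\mathbf g_{m,t}=\nabla f_m(\mathbf w_t)+\mathbf z_{m,t},\qquad
\hat{\mathbf g}_{m,t}=\mathbf g_{m,t}+\mathbf e_{m,t}/\gamma, \tag{1}
$$

where $\mathbf z_{m,t}$ is the sampling noise. It selects a threshold $\lambda_{m,t}\ge0$, zeroes the entries of $\hat{\mathbf g}_{m,t}$ of magnitude at most $\lambda_{m,t}$, and sends the result $\tilde{\mathbf g}_{m,t}$. The updates are

$$
\mathbf e_{m,t+1}=\gamma(\hat{\mathbf g}_{m,t}-\tilde{\mathbf g}_{m,t}),\qquad
\mathbf w_{t+1}=\mathbf w_t-\frac{\gamma}{M}\sum_m\tilde{\mathbf g}_{m,t}. \tag{2}
$$

### 3.2 Delay Model

Sending one coordinate takes time $d_{m,t}\ge0$, which the device learns at the start of iteration $t$. A threshold $\lambda$ therefore incurs the delay

$$
\tau_{m,t}(\lambda)\triangleq d_{m,t}\,\big|\{i:|\hat g^i_{m,t}|>\lambda\}\big|\in[0,\,nd_{m,t}]. \tag{3}
$$

## 4 Adaptive Sparsification Design

### 4.1 Convergence Analysis

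Let $\mathbb E_t$ denote expectation given the history before the mini-batches of iteration $t$ are drawn. We use the four standard assumptions of [4, 8]. Section 5.5 discusses their interpretation.

**A1. Smoothness:** $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz.

**A2. Global minimum:** $f$ has a minimum value $f^\star$.

**A3. Bounded noise:** $\mathbb E_t\mathbf z_{m,t}=\mathbf 0$ and $\mathbb E_t\|\mathbf z_{m,t}\|^2\le A\|\nabla f_m(\mathbf w_t)\|^2+\sigma^2$.

**A4. Bounded similarity:** $\frac1M\sum_m\|\nabla f_m(\mathbf w)-\nabla f(\mathbf w)\|^2\le C\|\nabla f(\mathbf w)\|^2+\zeta^2$ for all $\mathbf w$.

Set $\kappa=M$ if the devices sample independently given the history, and $\kappa=1$ otherwise. The case $\kappa=M$ gives the constants of [4]. Define

$$
b\triangleq\frac{A\zeta^2+\sigma^2}{\kappa},\qquad
\phi\triangleq\frac{4(f(\mathbf w_0)-f^\star)}{\gamma T}+2\gamma Lb .
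$$

**Proposition 1.** *Suppose that A1–A4 hold and $\gamma\le\frac{\kappa}{2L(A(C+1)+\kappa)}$. For any online choice of thresholds,*

$$
\frac1T\sum_t\mathbb E\|\nabla f(\mathbf w_t)\|^2\le\phi+2nL^2\gamma^2\,\mathbb E\Big[\frac1{MT}\sum_{t,m}\lambda_{m,t}^2\Big]. \tag{4}
$$

*Proof.* We may assume that the right-hand side is finite. Let $\mathbf g_t,\mathbf z_t,\mathbf e_t$ denote averages over the devices, and put $\mathbf h_t=\nabla f(\mathbf w_t)$. We have

$$
\begin{aligned}
\mathbb E_t\|\mathbf g_t\|^2
&\overset{(a)}{\le}\|\mathbf h_t\|^2+\frac1{\kappa M}\sum_m\mathbb E_t\|\mathbf z_{m,t}\|^2\\
&\overset{(b)}{\le}\Big(1+\frac{A(C+1)}{\kappa}\Big)\|\mathbf h_t\|^2+b
\;\le\;\frac{\|\mathbf h_t\|^2}{2L\gamma}+b .
\end{aligned} \tag{5}
$$

Step (a) uses $\mathbb E_t\mathbf z_t=\mathbf 0$, with independence for $\kappa=M$ or Jensen's inequality for $\kappa=1$. Step (b) uses A3 and $\frac1M\sum_m\|\nabla f_m(\mathbf w_t)\|^2\le(C+1)\|\mathbf h_t\|^2+\zeta^2$, which is A4 expanded.

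By (1) and (2), the vector $\mathbf v_t=\mathbf w_t-\mathbf e_t$ satisfies $\mathbf v_0=\mathbf w_0$ and $\mathbf v_{t+1}=\mathbf v_t-\gamma\mathbf g_t$. Hence

$$
\begin{aligned}
\mathbb E_tf(\mathbf v_{t+1})
&\overset{(c)}{\le}f(\mathbf v_t)-\gamma\langle\nabla f(\mathbf v_t),\mathbf h_t\rangle+\frac{L\gamma^2}{2}\mathbb E_t\|\mathbf g_t\|^2\\
&\overset{(d)}{\le}f(\mathbf v_t)-\frac\gamma4\|\mathbf h_t\|^2+\frac{\gamma L^2}{2}\|\mathbf e_t\|^2+\frac{L\gamma^2b}{2},
\end{aligned} \tag{6}
$$

where (c) follows from A1, and (d) from (5) and

$$
2\langle\nabla f(\mathbf v_t),\mathbf h_t\rangle\ge\|\mathbf h_t\|^2-\|\nabla f(\mathbf v_t)-\mathbf h_t\|^2\ge\|\mathbf h_t\|^2-L^2\|\mathbf e_t\|^2 .
$$

Each entry of $\mathbf e_{m,t+1}$ has magnitude at most $\gamma\lambda_{m,t}$, and $\mathbf e_0=\mathbf 0$. Jensen's inequality thus gives

$$
\sum_t\|\mathbf e_t\|^2\le\frac{n\gamma^2}{M}\sum_{t,m}\lambda_{m,t}^2. \tag{7}
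$$

Take expectations in (6), which are finite by induction since $f\ge f^\star$. Summing over $t$, applying (7) and A2, and multiplying by $4/(\gamma T)$ gives (4). □

### 4.2 The AdaSparse Algorithm

In view of (4), the design goal in [4] is to keep the total delay small under a budget $\epsilon\ge0$:

$$
\frac1{MT}\sum_{t,m}\lambda_{m,t}^2\le\epsilon. \tag{8}
$$

Given $V>0$, device $m$ starts with $q_0^m=0$ and computes

$$
\hat\lambda_{m,t}\in\arg\min_{\lambda\ge0}\Big\{V\tau_{m,t}(\lambda)+q_t^m\lambda^2+\tfrac12\lambda^4\Big\}, \tag{9}
$$

$$
q_{t+1}^m=\max\{q_t^m+\hat\lambda_{m,t}^2-\epsilon,\,0\}. \tag{10}
$$

The minimum exists, because rounding $\lambda$ down to the finite set $\{0,|\hat g^1_{m,t}|,\dots,|\hat g^n_{m,t}|\}$ preserves the delay and does not increase the other terms. Ties are broken by any fixed rule.

The dynamic regret against thresholds $\{\bar\lambda_{m,t}\}$ is

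$$
\mathrm{Reg}_T\triangleq\sum_{t,m}\big(\tau_{m,t}(\hat\lambda_{m,t})-\tau_{m,t}(\bar\lambda_{m,t})\big). \tag{11}
$$

As in the proof of [4, Proposition 5], both delays are evaluated on the vectors $\hat{\mathbf g}_{m,t}$ generated by AdaSparse. The benchmark of [4] minimizes each iteration's delay subject to $\frac1M\sum_m\bar\lambda_{m,t}^2\le\epsilon$, so it satisfies (8). We allow any benchmark satisfying (8), including one chosen in hindsight.

## 5 Theoretical Performance Analysis

Define

$$
Q\triangleq\Big(2nV\max_m\sum_t d_{m,t}\Big)^{1/2}.
$$

The results of Sections 5.1–5.3 hold on every sample path and do not need A1–A4. In their proofs, we fix one device and omit its index.

### 5.1 Upper Bound on the Per-Slot Value

Doubling the objective in (9) and adding the constant $q_t^2$ shows that $\hat\lambda_t$ minimizes

$$
J_t(\lambda)\triangleq(q_t+\lambda^2)^2+2V\tau_t(\lambda). \tag{12}
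$$

**Lemma 1.** *For every device, $J_t(\hat\lambda_t)\le Q^2$ for $0\le t<T$, and $q_t\le Q$ for $0\le t\le T$.*

*Proof.* Since $0\le q_{t+1}\le q_t+\hat\lambda_t^2$, optimality and (3) give

$$
q_{t+1}^2\le J_t(\hat\lambda_t)\le J_t(0)\le q_t^2+2nVd_t. \tag{13}
$$

By induction from $q_0=0$, every member of (13) is at most $2nV(d_0+\dots+d_t)\le Q^2$. □

### 5.2 Constraint Violation Bound

**Proposition 2.** *The thresholds of AdaSparse satisfy*

$$
\frac1{MT}\sum_{t,m}\hat\lambda_{m,t}^2-\epsilon\le\frac QT. \tag{14}
$$

*Proof.* By (10), $\hat\lambda_t^2-\epsilon\le q_{t+1}-q_t$. Hence $\sum_t(\hat\lambda_t^2-\epsilon)\le q_T\le Q$. Divide by $T$ and average over the devices. □

### 5.3 Dynamic Regret Bound

Lemma 1 bounds the whole optimal value, including its delay term. We can therefore truncate $q_t+\lambda^2$ at $Q$ when comparing with another threshold $\lambda$.

**Proposition 3.** *For every device, iteration, and $\lambda\ge0$,*

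$$
\tau_{m,t}(\hat\lambda_{m,t})-\tau_{m,t}(\lambda)\le\frac QV\lambda^2. \tag{15}
$$

*Consequently, against every benchmark satisfying (8),*

$$
\mathrm{Reg}_T\le\frac{\epsilon MTQ}{V}. \tag{16}
$$

*Proof.* Let $u=\min\{q_t+\lambda^2,Q\}$. Then

$$
q_t^2+2V\tau_t(\hat\lambda_t)\le J_t(\hat\lambda_t)\overset{(a)}{\le}u^2+2V\tau_t(\lambda)\overset{(b)}{\le}q_t^2+2Q\lambda^2+2V\tau_t(\lambda). \tag{17}
$$

Step (a) is the optimality of $\hat\lambda_t$ if $u=q_t+\lambda^2$, and follows from Lemma 1 if $u=Q$. Step (b) holds because $0\le u-q_t\le\lambda^2$ and $u+q_t\le2Q$. This proves (15). Setting $\lambda=\bar\lambda_{m,t}$, summing, and applying (8) gives (16). □

### 5.4 Guarantees for AdaSparse

We now obtain the main theorem of [4] by substitution. The $O(\cdot)$ notation treats all parameters other than $T$, $V$, and $\gamma$ as fixed.

**Theorem 1.** *Suppose that $d_{m,t}\le d$ for all $m,t$. On every sample path and against every benchmark satisfying (8), AdaSparse achieves*

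$$
\frac1{MT}\sum_{t,m}\hat\lambda_{m,t}^2-\epsilon\le\sqrt{\frac{2ndV}{T}},\qquad
\mathrm{Reg}_T\le\epsilon M\sqrt{\frac{2ndT^3}{V}}. \tag{18}
$$

*Under the hypotheses of Proposition 1, it also achieves*

$$
\frac1T\sum_t\mathbb E\|\nabla f(\mathbf w_t)\|^2\le\phi+2nL^2\gamma^2\Big(\epsilon+\sqrt{\frac{2ndV}{T}}\Big). \tag{19}
$$

*For $V\propto T^\mu$, the violation is therefore at most $O(T^{(\mu-1)/2})$ and the regret at most $O(T^{(3-\mu)/2})$. If also $\gamma\propto1/\sqrt T$ and $\mu\le2$, the right-hand side of (19) is $O(1/\sqrt T)$. In particular, sub-linear regret and this convergence rate hold together for $1<\mu\le2$.*

*Proof.* Substituting $Q\le\sqrt{2ndVT}$ into (14) and (16) gives (18). Inserting the first bound of (18) into (4) gives (19). For $\gamma\propto1/\sqrt T$, the learning-rate condition holds for all large $T$, and $\phi=O(T^{-1/2})$. The remaining term in (19) is $O(T^{-1}+T^{(\mu-3)/2})$, which is $O(T^{-1/2})$ for $\mu\le2$. □

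**Remark 1.** With $Q_T^{\max}=(2nV\sum_{t,m}d_{m,t}+MT\epsilon^2)^{1/2}$, the violation and regret bounds of [4, Propositions 4 and 5] are, respectively,

$$
\frac{Q_T^{\max}}{T}\qquad\text{and}\qquad\frac{\epsilon M^2TQ_T^{\max}}{V}+\frac{MT\epsilon^2(M^2+1)}{2V}.
$$

Since $Q\le Q_T^{\max}$, (14) and (16) imply both for all parameter values. Likewise, Theorem 1 implies Corollaries 1–3 of [4].

### 5.5 Interpretation of the Assumptions

The proof is now complete. The following remarks explain conventions that [4] leaves implicit.

**Remark 2.** Because the mini-batches are fresh, the noise conditions that [4] states given $\mathbf w_t$ hold given the whole history, as in A3. The factor $1/M$ in its noise terms presumes uncorrelated devices, and our case $\kappa=1$ shows that the rate holds without this. The expectation on the right of (4) is needed because adaptive thresholds are random. We read $\gamma=O(1/\sqrt T)$ as $\gamma\propto1/\sqrt T$, following the proof of [4, Corollary 3].

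**Remark 3.** Both [4] and [8] assume $L$-smooth local losses but display only the resulting quadratic upper bound on $f_m$. A1 uses the usual meaning of $L$-smoothness, because that upper bound alone does not imply the claimed rate. To see this, take $n=1$, $M=3$, $\epsilon=9$, $V>81/2$, $\gamma<1$, $w_0=0$, no noise, and

$$
f(w)=\tfrac12w^2-\tfrac45|w|^{5/4},\qquad f_1(w)=3w,\quad f_2(w)=-3w,\quad f_3=3f.
$$

The quadratic upper bound holds with $L=3$, A2 and A3 hold, and A4 holds with $C=2$ and $\zeta^2=6$. Let the per-coordinate delay be at most $1/V$ for device 1 at even $t$ and for device 2 at odd $t$. Let all other delays equal $1$.

By induction, the queues stay at zero and only the fast device transmits. Indeed, that device holds a value of magnitude at least $3$, while the others hold values of magnitude at most $3$. The server receives $3,-6,6,-6,\dots$, so $w_t=(-1)^t\gamma$ for $t\ge1$. Since $f'$ is odd, device 3 always holds $0$ or $-3f'(\gamma)$, where $|f'(\gamma)|=\gamma^{1/4}-\gamma<1$. For $\gamma\propto1/\sqrt T$, the average squared gradient is then $\Theta(T^{-1/4})$.

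## 6 Conclusion

We have derived the delay and convergence guarantees of AdaSparse from one bound on the optimal value of its per-slot problem, together with the standard error-feedback estimate. That bound controls the queue and, after truncation, the regret of each individual decision. The argument needs no multi-slot drift analysis, and it gives smaller constants against any benchmark that meets the long-term budget.
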